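# A short proof of the equality behind the derivative and coderivative criteria for metric regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** For a set-valued mapping between Euclidean spaces with locally closed graph, we give a short proof of the Dontchev–Frankowska equality between the quantities in the graphical derivative and coderivative criteria for metric regularity. The proof uses only compactness and Fermat's rule at a point of differentiability. We also derive their paratingent criterion for strong metric regularity directly from the definitions.

## 1 Introduction

We revisit the two theorems of Dontchev and Frankowska in [1]. Our main purpose is to give a simpler proof of the first.

**Theorem 1.** *Suppose that the graph of $F:\mathbb R^n\rightrightarrows\mathbb R^m$ is locally closed at $(\bar x,\bar y)\in\operatorname{gph}F$. Then, in $[0,\infty]$,*

$$
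\limsup_{\substack{(x,y)\to(\bar x,\bar y)\\ (x,y)\in\operatorname{gph}F}}\|DF(x|y)^{-1}\|^-=\|D^*F(\bar x|\bar y)^{-1}\|^+ . \tag{1}
$$

The mapping $F$ is *metrically regular* at $\bar x$ for $\bar y$ if, for some $\kappa>0$,

$$
d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).
$$

The infimum of such $\kappa$ is the modulus $\operatorname{reg}(F;\bar x|\bar y)$. It equals the left side of (1) by the derivative criterion [2], and the right side by Mordukhovich's coderivative criterion [8]; see also the books [3], [11]. We use neither fact.

The difficulty in (1) is the inequality "$\le$", where tangent vectors must be produced from information about normals. We know of two earlier ways to do this.

The first passes through the convexified tangent cone. In [1] (see also [4]), a separation theorem gives a suitable vector in the closed convex hull of the tangent cone. A lemma of viability type, proved by integrating the almost-everywhere derivative of a distance function, then removes the convex hull. The hull can also be removed by an argument of Dontchev, Quincampoix and Zlateva [2], adapted by Pang [10, Theorem 2.2(c)]. That argument takes a nearest pair between a convex set and the tangent cone, and studies the limit of rescaled projections onto the graph.

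The second way passes through metric regularity and needs the sufficiency part of the coderivative criterion, with its exact constant. The usual proofs of that criterion rest on subdifferential calculus or on the subdifferential test for Lipschitz continuity; see [6], [8], [11, Theorem 9.40] and the simplified treatment in [9].

Our proof obtains the tangent vector by minimizing one explicit function over the graph. It needs no convexification, separation, integration, Ekeland principle or subdifferential calculus. Minimizing the distance to a target plus a multiple of the distance to a starting point is a standard device in regularity theory, see Ioffe's survey [6], and smoothing a norm by a square root is classical. Our contribution is to combine them, smoothing only the second distance. The remaining points of nondifferentiability are then exactly those that hit the target, and Fermat's rule forces the minimizer to be one of them.

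The second theorem of [1] concerns *strong metric regularity* at $\bar x$ for $\bar y$. This means that, for some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$, the mapping $y\mapsto F^{-1}(y)\cap U$ is a single-valued Lipschitz function on $V$.

**Theorem 2.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ and $(\bar x,\bar y)\in\operatorname{gph}F$. Then $F$ is strongly metrically regular at $\bar x$ for $\bar y$ if and only if*

$$
\|PF(\bar x|\bar y)^{-1}\|^+<\infty \tag{2}
$$

*and*

$$
\bar x\in\operatorname*{Liminf}_{y\to\bar y}F^{-1}(y). \tag{3}
$$

*When these conditions hold, $\operatorname{reg}(F;\bar x|\bar y)=\|PF(\bar x|\bar y)^{-1}\|^+$.*

Earlier versions appear in [7] and [11, Theorem 9.54]. In [1], sufficiency is deduced from the derivative criterion, assuming a locally closed graph. We use instead the fact that (2) amounts to a Lipschitz estimate for a localization of $F^{-1}$ on its domain. This fact is known: it is stated in [5, Theorem 2.1(ii)] and attributed there to Rockafellar. We include its short proof, which does not need closedness.

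We now fix notation. Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\mathbb B_r(z)=z+r\mathbb B$. A set $G$ is *locally closed* at $z\in G$ if $G\cap\mathbb B_r(z)$ is closed for some $r>0$. As in [1] and [11], the upper limit in (1) allows $(x,y)=(\bar x,\bar y)$. Condition (3) says that each neighborhood of $\bar x$ meets $F^{-1}(y)$ for all $y$ near $\bar y$.

Four cones are attached to a point $z\in G$:

- The *tangent cone* $T_G(z)$ consists of the limits of sequences $h_k$ with $z+t_kh_k\in G$ for some $t_k\to0+$.
- The *paratingent cone* $P_G(z)$ consists of the limits of sequences $h_k$ with $z_k+t_kh_k\in G$ for some $t_k\to0+$ and some $z_k\to z$ in $G$.
- The *regular normal cone* $\hat N_G(z)$ consists of all $\nu$ with $\langle\nu,h\rangle\le0$ for every $h\in T_G(z)$.
- The *general normal cone* $N_G(z)$ consists of the limits of sequences $\nu_k\in\hat N_G(z_k)$ with $z_k\to z$ in $G$.

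For $G=\operatorname{gph}F$, the *graphical derivative* $DF(x|y)$ and the *paratingent derivative* $PF(x|y)$ have graphs $T_G(x,y)$ and $P_G(x,y)$. The *coderivative* is given by $p\in D^*F(x|y)(q)\Leftrightarrow(p,-q)\in N_G(x,y)$. Written out, with $\inf\emptyset=\infty$, the inner and outer norms in the theorems are

$$
\|DF(x|y)^{-1}\|^-=\sup_{w\in\mathbb B}\ \inf\{\|u\| : (u,w)\in T_G(x,y)\}, \tag{4}
$$

$$
\|D^*F(x|y)^{-1}\|^+=\sup\{\|q\| : (p,q)\in N_G(x,y),\ \|p\|\le1\}, \tag{5}
$$

$$
\|PF(x|y)^{-1}\|^+=\sup\{\|u\| : (u,v)\in P_G(x,y),\ \|v\|\le1\}. \tag{6}
$$

## 2 Proof of Theorem 1

The only auxiliary fact is Fermat's rule. Its standard verification follows the proof of the theorem.

**Lemma 1.** *If $z$ minimizes $f:\mathbb R^d\to\mathbb R$ over a set $G$ and $f$ is differentiable at $z$, then $-\nabla f(z)\in\hat N_G(z)$.*

*Proof of Theorem 1.* Put $G=\operatorname{gph}F$ and $\bar z=(\bar x,\bar y)$. Let $\alpha$ and $\beta$ be the left and right sides of (1). Intersecting $G$ with a small closed ball centered at $\bar z$ changes neither number, so we may take $G$ closed.

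*The inequality $\beta\le\alpha$.* This is the polarity argument of [1]. Suppose that $\alpha<c<\infty$. Let $z\in G$ be close enough to $\bar z$ that the inner norm (4) at $z$ is less than $c$, and let $(p,q)\in\hat N_G(z)$. Choose $w\in\mathbb B$ with $\langle q,w\rangle=\|q\|$, and then $u$ with $(u,w)\in T_G(z)$ and $\|u\|\le c$. We get

$$
\|q\|=\langle q,w\rangle\le-\langle p,u\rangle\le c\|p\|.
$$

Passing to limits, $\|q\|\le c\|p\|$ for all $(p,q)\in N_G(\bar z)$. Thus $\beta\le c$ by (5), and hence $\beta\le\alpha$.

*The inequality $\alpha\le\beta$.* Suppose that $\beta<c<\infty$. By (5), the compact set $S=\{(p,q):\|p\|\le1,\ \|q\|=c\}$ does not meet $N_G(\bar z)$. Hence $\bar z$ has an open neighborhood $W$ such that

$$
\hat N_G(z)\cap S=\emptyset\quad\text{for all }z\in G\cap W. \tag{7}
$$

Indeed, regular normals in $S$ at points tending to $\bar z$ would have a cluster point in $N_G(\bar z)\cap S$.

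Fix $z\in G\cap W$ and $w\in\mathbb B$, and translate the coordinates so that $z=(0,0)$. For $t>0$, the function

$$
f_t(x,y)=\sqrt{\|x\|^2+t^4}+c\,\|y-tw\|
$$

is continuous and has bounded sublevel sets, so it has a minimizer $(x_t,y_t)$ over $G$. Comparison with the origin gives

$$
\|x_t\|+c\,\|y_t-tw\|\le f_t(x_t,y_t)\le f_t(0,0)\le t^2+ct. \tag{8}
$$

In particular, $(x_t,y_t)\in W$ for all small $t$. For such $t$ we must have $y_t=tw$. Otherwise $f_t$ would be differentiable at $(x_t,y_t)$, and

$$
-\nabla f_t(x_t,y_t)=\left(\frac{-x_t}{\sqrt{\|x_t\|^2+t^4}},\ c\,\frac{tw-y_t}{\|tw-y_t\|}\right)\in S
$$

would belong to $\hat N_G(x_t,y_t)$ by Lemma 1, contrary to (7).

Thus $t\,(x_t/t,\,w)\in G$ for all small $t$, and $\|x_t/t\|\le c+t$ by (8). Taking a cluster point $u$ of $x_t/t$ as $t\to0+$, we obtain $(u,w)\in T_G(z)$ with $\|u\|\le c$. Since $z\in G\cap W$ and $w\in\mathbb B$ were arbitrary, (4) gives $\alpha\le c$. Hence $\alpha\le\beta$. $\square$

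*Proof of Lemma 1.* If $z+t_kh_k\in G$ with $t_k\to0+$ and $h_k\to h$, then

$$
0\le\frac{f(z+t_kh_k)-f(z)}{t_k}\longrightarrow\langle\nabla f(z),h\rangle.\qquad\square
$$

The convexified form of the equality, [1, Corollary 1], follows as well. Let $\tilde DF(x|y)$ be the mapping whose graph is the closed convex hull of $T_{\operatorname{gph}F}(x,y)$.

**Corollary 1.** *Under the assumption of Theorem 1, equality (1) also holds with $\tilde DF$ in place of $DF$.*

*Proof.* Let $\tilde\alpha$ be the new left side. Enlarging the cone in (4) gives $\tilde\alpha\le\alpha$. A regular normal has nonpositive inner product with every vector in the closed convex hull of the tangent cone, so the polarity argument also gives $\beta\le\tilde\alpha$. Now use $\alpha=\beta$. $\square$

## 3 Proof of Theorem 2

Put $G=\operatorname{gph}F$, $\bar z=(\bar x,\bar y)$ and $\gamma=\|PF(\bar x|\bar y)^{-1}\|^+$. For $c>0$, consider the property

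$$
\|x'-x\|\le c\,\|y'-y\|\quad\text{for all }(x,y),(x',y')\in G\text{ near }\bar z. \tag{9}
$$

If (9) holds, then $\|u\|\le c\|v\|$ for all $(u,v)\in P_G(\bar z)$, so $\gamma\le c$ by (6).

If (9) fails, there are points $(x_k,y_k)$ and $(x_k',y_k')$ of $G$ tending to $\bar z$ such that $t_k:=\|x_k'-x_k\|/c>\|y_k'-y_k\|$. The vectors $(x_k'-x_k,\,y_k'-y_k)/t_k$ then have a cluster point $(u,v)\in P_G(\bar z)$ with $\|u\|=c$ and $\|v\|\le1$, so $\gamma\ge c$. Therefore (9) holds for every $c>\gamma$.

*The equivalence.* A single-valued Lipschitz localization of $F^{-1}$ takes the value $\bar x$ at $\bar y$. Its existence thus gives (3), and also (9) for some $c$, hence (2).

Conversely, assume (2) and (3), and let $c>\gamma$. Choose neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that the inequality in (9) holds on $G\cap(U\times V)$. By (3), we can shrink $V$ so that $\varphi(y):=F^{-1}(y)\cap U$ is nonempty for every $y\in V$. Then (9) says that $\varphi$ is single-valued and Lipschitz on $V$ with constant $c$.

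*The modulus.* Keep $c$, $U$, $V$ and $\varphi$ as above, and take $r>0$ with $\mathbb B_{2r}(\bar y)\subset V$. All $(x,y)$ near $\bar z$ satisfy $x\in U$, $y\in\mathbb B_r(\bar y)$ and $\|x-\varphi(y)\|\le cr$. For such $(x,y)$,

$$
\|x-\varphi(y)\|\le c\,\|y'-y\|\quad\text{for every }y'\in F(x).
$$

Indeed, if $y'\in V$ then $x=\varphi(y')$, and if $y'\notin V$ then $\|y'-y\|>r$. It follows that $d(x,F^{-1}(y))\le c\,d(y,F(x))$. As $c>\gamma$ was arbitrary, $\operatorname{reg}(F;\bar x|\bar y)\le\gamma$.

Finally, let $\kappa>\operatorname{reg}(F;\bar x|\bar y)$. If $(x,y),(x',y')\in G$ are close enough to $\bar z$, then $x'$ is the only point of $F^{-1}(y')$ in $U$, and it is nearer to $x$ than any point outside $U$. Hence

$$
\|x-x'\|=d(x,F^{-1}(y'))\le\kappa\,d(y',F(x))\le\kappa\,\|y'-y\|.
$$

This is (9) with constant $\kappa$, so $\gamma\le\kappa$. Thus $\gamma=\operatorname{reg}(F;\bar x|\bar y)$. $\square$
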